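\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Nb}{\mathcal N}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Optimal-Size Graph Neural Networks for Simulating\\ the Weisfeiler-Lehman Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aamand et al.\ (NeurIPS 2022) showed that a Graph Neural Network (GNN) with ReLU activations and random weights can simulate the Weisfeiler-Lehman (WL) test on $n$-node graphs with $\polylog(n)$ parameters per iteration and feature vectors of dimension $O(\log n)$. They left open the optimal size, and their lower bound on the number of units assumes adversarial node features.

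We determine the optimal size up to a constant factor. We give a simulation whose combine function has constant width and $O(\log n)$ parameters, and whose messages are single integers of $O(\log n)$ bits. More generally, for every failure probability $\delta\in[0,1)$, the number of ReLU units, the number of parameters and the message length that are necessary and sufficient in an iteration are all $\Theta(\min\{\log(n/\delta),n^2\})$. In particular, the optimal size of a deterministic simulation is $\Theta(n^2)$. The lower bounds start from unlabeled graphs and allow arbitrary real weights.
\end{abstract}

\section{Introduction}\label{sec:intro}

A message passing Graph Neural Network (GNN) computes a label for every node of a graph in a sequence of iterations. In iteration $k$, each node aggregates the labels in its neighborhood and feeds the result to a neural network $\phi^{(k)}$, the combine function. All nodes use the same network, so there are nodes and graphs that no GNN can tell apart.

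Xu et al.~\cite{xu} and Morris et al.~\cite{morris} identified this limit with the Weisfeiler-Lehman (WL) test~\cite{wl}: a GNN separates no more than the test does, and a sufficiently large GNN separates just as much. Aamand et al.~\cite{aamand} asked how large the GNN has to be. With sum aggregation, ReLU activations and random weights, they achieved $\polylog(n)$ parameters per iteration and failure probability $1/\poly(n)$ on $n$-node graphs. Their combine function evaluates $\Theta(\log n)$ pseudorandom generators, each with its own seed of $\Theta(\log n)$ bits and its own network of polylogarithmic size. They also proved that $\Omega(\log n)$ ReLU units are needed if an adversary supplies the inputs to $\phi^{(k)}$.

Two questions are raised in \cite[Appendix D]{aamand}. The first is to close the gap between these bounds. The second is to prove a lower bound for an actual run of the GNN, in which the adversary chooses only the graph and the inputs to $\phi^{(k)}$ are produced by the earlier iterations.

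\paragraph{Our Results.}
We answer both questions, for every failure probability $\delta\in[0,1)$. The answer is governed by
\[
\Lambda(n,\delta)=\min\{\log(n/\delta),\,n^2\},\qquad\text{where }\Lambda(n,0)=n^2 .
\]

\begin{table}[t]
\centering
\caption{ReLU GNNs that simulate the WL test, one iteration at a time.}
\label{tab:results}
\smallskip
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcccc}
\toprule
Result & Label dimension & Parameters in $\phi^{(k)}$ & Oblivious$^*$ & Failure probability\\
\midrule
Xu et al.~\cite{xu}$^\dagger$ & $O(n)$ & exponential & Yes & $0$\\
Morris et al.~\cite{morris}$^\dagger$ & $O(n)$ & $\poly(n)$ & No & $0$\\
Aamand et al.~\cite{aamand} & $O(\log n)$ & $\polylog(n)$ & Yes & $1/\poly(n)$\\
\midrule
Theorem~\ref{thm:main} & $1$ & $O(\log(n/\delta))$ & Yes & $\delta$\\
Theorem~\ref{thm:det} & $1$ & $O(n^2)$ & Yes & $0$\\
Theorem~\ref{thm:lower} (lower bound) & any & $\Omega(\Lambda(n,\delta))$ & Yes & $\delta$\\
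\bottomrule
\end{tabular}

\smallskip
{\footnotesize $^*$The weights, or their distribution, are fixed before the graph is seen.\quad $^\dagger$As tabulated in \cite{aamand}.}
\end{table}

Our main result (Theorem~\ref{thm:main}) is a simulation of $\poly(n)$ WL iterations in which each $\phi^{(k)}$ has width at most $30$ and depth $O(\log(n/\delta))$. A label is a single integer, and an iteration uses a single random number. All weights and intermediate values are integers of $O(\log(n/\delta))$ bits. For $\delta=1/\poly(n)$, this lowers the parameter count of \cite{aamand} from $\polylog(n)$ to $O(\log n)$ and the label dimension from $O(\log n)$ to $1$, with the same asymptotic depth, precision and message length (see Table~\ref{tab:results}). In this regime, depth $2t$ is possible with $t\,n^{O(1/t)}$ parameters for any integer $1\le t\le\log n$.

A second construction (Theorem~\ref{thm:det}) has no randomness. It uses one network with $O(n^2)$ parameters in all iterations, and it is correct on all graphs with at most $n$ nodes. Its weights are obtained by the probabilistic method.

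Both constructions are optimal. We prove (Theorem~\ref{thm:lower}) that $\phi^{(k)}$ needs $\Omega(\Lambda(n,\delta))$ ReLU units, and that the messages it aggregates need $\Omega(\Lambda(n,\delta))$ bits. This holds separately for each iteration $4\le k\le n/16$ before the last, however large the other combine functions are. We also show that depth $t$ forces $t((n/24)^{1/t}-1)$ units, so the depth-size tradeoff is optimal up to the constant in the exponent.

\paragraph{Related work.}
The closest work is \cite{aamand}, whose model we use. Cui et al.~\cite{cui} study the communication and randomness needed for one WL step when local computation is unrestricted. In that model they achieve $O(\log(n/\delta))$ message bits and random bits, and they prove a communication lower bound for deterministic simulation that is quadratic on dense graphs. They do not bound the size of the networks.

Smaller networks are possible in other models. With a non-polynomial analytic activation and exact real arithmetic, one-dimensional labels suffice, as shown by Amir et al.~\cite{amir} and Bravo et al.~\cite{bravo}. Kojelis and Lutz~\cite{kojelis} obtain rational weights for activations such as the sigmoid, assuming Schanuel's conjecture; the labels remain exact real numbers. Rosenbluth and Grohe~\cite{rosenbluth} give a recurrent ReLU GNN of constant size that matches the WL test when given $n$ as input. It spends polynomially many iterations on a WL step and works with numbers of polynomial length. Grohe~\cite{grohe} showed that a single combine function, of size depending on $n$, can serve all iterations.

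As for lower bounds, Khalife and Basu~\cite{khalife} showed that a GNN with piecewise polynomial activations, fixed size and a fixed number of iterations fails on some pair of trees of depth two. Amir et al.~\cite{amir} showed that a ReLU network whose sums are injective on multisets over a finite alphabet needs size at least logarithmic in the alphabet. Neither result determines the dependence on $n$ and $\delta$ for WL simulation.

\subsection{Preliminaries}\label{sec:prel}

\paragraph{Notation.}
Graphs are finite, simple and undirected. The neighborhood $\Nb(v)$ contains $v$ itself. Double braces $\{\!\{\cdot\}\!\}$ denote multisets, and logarithms are in base $2$. For a prime $P$ we identify the field $\F_P$ with $\{0,\dots,P-1\}$. For an integer $y$, let $\inv(y)\in\F_P$ be the inverse of $y$ modulo $P$, with $\inv(y)=0$ if $P$ divides $y$. Thus $\inv$ permutes $\F_P$.

\paragraph{GNNs.}
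A ReLU network consists of hidden layers of units with activation $\relu(x)=\max\{x,0\}$, followed by an affine output layer. Its depth is the number of hidden layers, its width is the size of the largest one, and its parameters are its weights and biases. A GNN gives all nodes the same initial label $h^{(0)}_v$ and computes
\begin{equation}\label{eq:gnn}
S_v^{(k)}=\sum_{w\in\Nb(v)}h_w^{(k-1)},\qquad
h_v^{(k)}=\phi^{(k)}\big(S_v^{(k)},h_v^{(k-1)}\big),
\end{equation}
where the labels are real vectors and each $\phi^{(k)}$ is a ReLU network. In a \emph{random GNN} the architecture is fixed, and the parameters are drawn from an arbitrary joint distribution that does not depend on the graph.

\paragraph{The WL Test.}
All nodes start with the same color $\chi_0(v)$, and
\[
\chi_k(v)=\{\!\{\chi_{k-1}(w):w\in\Nb(v)\}\!\}.
\]
Colors are nested multisets, so they can be compared across graphs. The next facts are standard \cite{xu,morris}, and we prove them in Appendix~\ref{app:intro}. The first shows that this test agrees with the version that records a node's own color separately.

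\begin{proposition}\label{prop:basic}
For every $k\ge1$, the color $\chi_k(v)$ determines $\chi_{k-1}(v)$. For a GNN with fixed parameters and every $k\ge0$, the color $\chi_k(v)$ determines $h_v^{(k)}$.
\end{proposition}

\paragraph{Simulation.}
We measure failure over a whole run, as in the guarantee derived in \cite[Appendix A]{aamand}.

\begin{definition}[Simulation of the WL Test]\label{def:sim}
A random GNN is an \emph{$(n,T,\delta)$-simulation} if, for every graph with at most $n$ nodes, the following holds with probability at least $1-\delta$: for all $k\le T$ and all nodes $u,v$,
\[
h_u^{(k)}=h_v^{(k)}\iff\chi_k(u)=\chi_k(v).
\]
Its messages in iteration $k$ \emph{have $B$ bits} if, for each outcome of the parameters, $h_v^{(k-1)}$ takes at most $2^B$ values over all nodes of all such graphs.
\end{definition}

The partition into color classes stabilizes within $n$ iterations, so $T=n$ covers the full test.

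\subsection{Overview of the Techniques}\label{sec:overview}

\paragraph{Construction 1 (Section~\ref{sec:first}).}
The combine function must produce labels whose sums over distinct multisets are unlikely to agree. In \cite{aamand}, one coordinate of the label achieves this with constant probability, and the construction is repeated $\Theta(\log n)$ times. We avoid the repetition by using the single function $x\mapsto 1/(x+r)$ over $\F_P$, with $r$ random. The sum $\sum_{x\in A}1/(x+r)$ is a rational function of $r$ whose poles and residues determine the multiset $A$, so two multisets collide for few values of $r$. This fingerprint is known. It is the logarithmic derivative of the classical fingerprint $\prod_{x\in A}(x+r)$ of Lipton~\cite{lipton}, and it underlies the lookup arguments of Hab\"ock~\cite{habock}. Using a fresh evaluation point at each level is also standard in randomized tree isomorphism testing.

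It remains to invert modulo $P$ with $O(\log P)$ units. A linear layer adds two long integers at constant cost, and a constant number of ReLU units can compare them and branch on the result. Multiplying two registers, or even reading the lowest bit of one, is more expensive. We therefore use a left-shift Euclidean algorithm, in the line of \cite{shallit,lorencz}, which only doubles, compares and subtracts. We run it on a fixed schedule controlled by one counter, as Bernstein and Yang~\cite{by} do for their right-shift algorithm. It takes $O(\log P)$ steps on five registers, and each step becomes two layers of constant width.

\paragraph{Construction 2 (Section~\ref{sec:second}).}
The size of Construction 1 is linear in $\log(1/\delta)$, so a union bound over all graphs costs only $O(n^2)$ parameters. At that size one network can also store the shifts for all iterations.

\paragraph{Lower bounds (Section~\ref{sec:lower}).}
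We start from the observation of \cite{aamand} that a relation $\xi_1+\xi_2=\xi_3+\xi_4$ survives a ReLU network when all four points lie in one linear region. The difficulty is that the GNN chooses its own labels, so we cannot place these points. We build graphs that force such relations among the inputs to $\phi^{(k)}$, whatever the earlier iterations compute. One graph forces an arithmetic progression of length $\Omega(n)$. A second family of graphs forces a grid of sums $\sigma_a+\sigma_b$ with side $2^{\Omega(n^2)}$.

\section{First Construction: Logarithmic-size GNN via Modular Inversion}\label{sec:first}

Fix $n\ge2$, $T\ge1$ and $0<\delta<1$, and put $N=nT/\delta$. Let $P$ be the least prime with $P\ge n^3T/\delta$, and let $L=\lfloor\log P\rfloor$. Then $P$ is odd and $P>n$. By Bertrand's postulate, $L=\Theta(\log N)$.

\paragraph{Implementation.}
All labels are integers in $\{0,\dots,P-1\}$.
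\begin{enumerate}[leftmargin=*]
\item The initial labels are $h_v^{(0)}=1$.
\item The shifts $r_1,\dots,r_T$ are independent and uniform in $\F_P$. They are parameters of the GNN, common to all nodes.
\item In iteration $k$, node $v$ computes
\begin{equation}\label{eq:update}
h_v^{(k)}=\inv\Big(r_k+\sum_{w\in\Nb(v)}h_w^{(k-1)}\Big).
\end{equation}
\end{enumerate}
The aggregation is the ordinary integer sum. Reduction modulo $P$ takes place inside $\phi^{(k)}$.

\paragraph{Correctness.}
We first bound the number of shifts for which two multisets collide.

\begin{lemma}\label{lem:fingerprint}
Let $X\subseteq\F_P$ with $|X|\le n$. Let $A\ne B$ be multisets of elements of $X$, each of size at most $n$. Then at most $n-1$ elements $r\in\F_P$ with $-r\notin X$ satisfy
\[
\sum_{x\in A}\inv(x+r)\equiv\sum_{x\in B}\inv(x+r)\pmod P.
\]
\end{lemma}

\begin{proof}
Let $\gamma_x$ be the multiplicity of $x$ in $A$ minus its multiplicity in $B$. Some $\gamma_{x_0}$ is nonzero, and it is nonzero in $\F_P$ because $|\gamma_{x_0}|\le n<P$. If $-r\notin X$, the congruence says that $\sum_{x\in X}\gamma_x/(x+r)=0$ in $\F_P$. Then $r$ is a root of
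\[
f(Z)=\sum_{x\in X}\gamma_x\prod_{x'\in X\setminus\{x\}}(x'+Z).
\]
This polynomial has degree at most $n-1$. It is nonzero, since $f(-x_0)=\gamma_{x_0}\prod_{x'\ne x_0}(x'-x_0)\ne0$.
\end{proof}

\begin{lemma}\label{lem:correct}
On any graph with at most $n$ nodes, the labels \eqref{eq:update} satisfy the condition of Definition~\ref{def:sim} with probability at least $1-(T-1)n^3/P\ge1-\delta$.
\end{lemma}

\begin{proof}
Write $s_v^{(k)}=S_v^{(k)}\bmod P$. Let $\mathcal E_k$ be the event that, for all nodes $u,v$, we have $s_u^{(k)}=s_v^{(k)}$ if and only if $\chi_k(u)=\chi_k(v)$. This event depends only on $r_1,\dots,r_{k-1}$. The map $x\mapsto\inv(x+r_k)$ permutes $\F_P$, so under $\mathcal E_k$ the labels $h^{(k)}$ induce the same partition as $\chi_k$.

The event $\mathcal E_1$ always holds, since $S_v^{(1)}=|\Nb(v)|\le n<P$. Now fix $r_1,\dots,r_{k-1}$ for which $\mathcal E_k$ holds, and let $X$ be the set of values $s_w^{(k)}$ over all nodes $w$. If $\chi_{k+1}(u)=\chi_{k+1}(v)$, then $u$ and $v$ sum the same multiset of labels, so $s_u^{(k+1)}=s_v^{(k+1)}$. If $\chi_{k+1}(u)\ne\chi_{k+1}(v)$, then by $\mathcal E_k$ the multisets
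\[
\{\!\{s_w^{(k)}:w\in\Nb(u)\}\!\}\quad\text{and}\quad\{\!\{s_w^{(k)}:w\in\Nb(v)\}\!\}
\]
differ. By Lemma~\ref{lem:fingerprint}, at most $n-1$ shifts $r_k$ with $-r_k\notin X$ give $s_u^{(k+1)}=s_v^{(k+1)}$. Hence $\mathcal E_{k+1}$ fails for at most $n+\binom n2(n-1)\le n^3$ of the $P$ values of $r_k$. Summing over $k=1,\dots,T-1$ proves the lemma.
\end{proof}

\paragraph{Complexity.}
Let $Q=2^L$, so that $Q<P<2Q$, and let $\kappa=\inv(Q)$. The following program has five integer registers. On input $y$ it starts from $(a,b,c,d,e)=(y,P,\kappa,0,0)$.
\begin{enumerate}[leftmargin=*]
\item For $j=L,L-1,\dots,0$: if $a\ge2^jP$, set $a\gets a-2^jP$.
\item Repeat the following round $2L+1$ times.
\begin{enumerate}[label=(\roman*)]
\item If $a\ge Q$ and $e\ge1$, set $(a,b,c,d,e)\gets(b,a,d,c,-e)$.
\item If $a\ge Q$, set $(a,c)\gets(a-b,\,c-d)$.
\item If $a\ge0$, set $(a,c,e)\gets(2a,2c,e+1)$. Otherwise set $(a,c,e)\gets(-2a,-2c,e+1)$.
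\end{enumerate}
\item Set $d\gets d+2^{4L+2}P$. Then, for $j=4L+2,\dots,0$: if $d\ge2^jP$, set $d\gets d-2^jP$.
\end{enumerate}
With its loops unrolled, the program has $(L+1)+3(2L+1)+(4L+4)=11L+8$ instructions.

\begin{lemma}\label{lem:program}
For every integer $0\le y<P^2$, the program ends with $d=\inv(y)$.
\end{lemma}

\begin{proof}
Since $y<2^{L+1}P$, Step 1 is binary long division and leaves $a=x$, where $x=y\bmod P$. If $x=0$, then $a$ stays $0$ and the conditions in (i) and (ii) never hold. Thus $d=0$ after Step 2, and also after Step 3.

Suppose $x\ne0$. We claim that after $i$ rounds of Step 2:
\begin{enumerate}[label=(I\arabic*)]
\item $0\le a<2Q$ and $Q\le b<2Q$;
\item $a=2^\alpha a_0$ and $b=2^\beta b_0$ for nonnegative integers $\alpha,\beta,a_0,b_0$ with $\gcd(a_0,b_0)=1$, $\alpha+\beta=i$ and $\alpha-\beta=e$;
\item $cx\equiv\kappa a$ and $dx\equiv\kappa b\pmod P$.
\end{enumerate}
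Here $a_0$ and $b_0$ need not be odd. For $i=0$ the claims hold with $a_0=x$ and $b_0=P$. Every instruction in Step 2 applies the same linear map to $(a,b)$ and to $(c,d)$, so (I3) is preserved.

Consider (I1) and (I2). If a round starts with $a<Q$, it doubles $a$ and increments $e$, and we increment $\alpha$. If it starts with $a\ge Q$, we exchange $(\alpha,a_0)$ with $(\beta,b_0)$ whenever (i) exchanges the registers. After (i), both $a$ and $b$ lie in $[Q,2Q)$, and $\alpha\le\beta$. Instructions (ii) and (iii) then replace $a$ by
\[
2|a-b|=2^{\alpha+1}\,\big|a_0-2^{\beta-\alpha}b_0\big|<2Q
\]
and increment $e$. Since $\gcd(a_0-2^{\beta-\alpha}b_0,\,b_0)=\gcd(a_0,b_0)=1$, the claims hold again.

After the last round, $2^\beta\le b<2^{L+1}$ gives $\beta\le L$, and so $\alpha=2L+1-\beta\ge L+1$. As $a<2^{L+1}$, this forces $a_0=0$ and hence $b_0=1$. Thus $b$ is a power of two in $[Q,2Q)$, which means $b=Q$. By (I3), $dx\equiv\kappa Q\equiv1\pmod P$.

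Finally, $\max\{|c|,|d|\}$ starts below $P$ and grows by a factor of at most $4$ per round. So $|d|<2^{4L+2}P$ after Step 2. Step 3 moves $d$ into $[0,2^{4L+3}P)$ without changing its residue, and then reduces it modulo $P$.
\end{proof}

Each instruction chooses among at most three affine maps by testing linear inequalities. On integer inputs, two ReLU layers can make this choice exactly. Two wider layers can make the choices for several consecutive instructions at once. This gives the next theorem, proved in Appendix~\ref{app:compile}.

\begin{theorem}\label{thm:inverse}
Let $P$ be an odd prime, $L=\lfloor\log P\rfloor$, and let $1\le t\le11L+8$ be an integer. There is an explicit ReLU network of depth at most $2t$ and width at most $30^{\lceil(11L+8)/t\rceil}$ that computes $\inv(y)$ for all integers $0\le y<P^2$. Its parameters, and all values it computes on these inputs, are integers of $O(L)$ bits.
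\end{theorem}

The argument of $\inv$ in \eqref{eq:update} is at most $(n+1)(P-1)<P^2$. We can therefore take $\phi^{(k)}$ to be this network, with $r_k$ absorbed into the biases of the first layer. The choice $t=11L+8$ gives width $30$, and any $t\le\log N$ gives width $N^{O(1/t)}$. With Lemma~\ref{lem:correct}, this proves our main theorem.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $T\ge1$, $0<\delta<1$ and $N=nT/\delta$. There is an explicit $(n,T,\delta)$-simulation with one-dimensional labels in which every $\phi^{(k)}$ has width at most $30$, depth $O(\log N)$, and hence $O(\log N)$ parameters. All labels, parameters and intermediate values are integers of $O(\log N)$ bits.

For every integer $1\le t\le\log N$, the same labels can be computed, with the same precision, by networks of depth at most $2t$ with $t\,N^{O(1/t)}$ parameters.
\end{theorem}

\begin{remark}
Summing the final labels is a valid readout. Run the GNN on the disjoint union of two graphs with at most $n$ nodes in total, and suppose that their multisets of colors $\chi_T$ differ. Given $\mathcal E_T$, Lemma~\ref{lem:fingerprint} shows that the two sums $\sum_vh_v^{(T)}$ agree for fewer than $2n\le n^3$ values of $r_T$. The graphs are therefore separated with probability at least $1-Tn^3/P\ge1-\delta$.
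\end{remark}

\section{Second Construction: Deterministic Quadratic-size GNN}\label{sec:second}

We now remove the randomness and use the same network in every iteration. Take the first construction with $T=n$ and $\delta=4^{-n^2}$, so that $L=O(n^2)$. Up to isomorphism, there are at most $n2^{n(n-1)/2}\le2^{n^2}$ graphs with at most $n$ nodes. By Lemma~\ref{lem:correct} and a union bound, all but a $2^{-n^2}$ fraction of the sequences $r_1,\dots,r_n$ succeed on all these graphs. Fix such a sequence.

\paragraph{Implementation.}
We store the iteration number in the label as a multiple of $P$. The initial label is $1$. Given the sum $S$ and the node's own label $g$, the combine function $\phi$ does the following.
\begin{enumerate}[leftmargin=*]
\item It finds the $k\in\{1,\dots,n\}$ with $(k-1)P\le g<kP$.
\item It outputs $kP+\inv(S+r_k)$.
\end{enumerate}

\paragraph{Correctness.}
Multiples of $P$ do not affect $\inv$. By induction, the label of $v$ after iteration $k$ is $kP+h_v^{(k)}$, with $h_v^{(k)}$ as in \eqref{eq:update}. The two labelings induce the same partition.

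\paragraph{Complexity.}
For integer $g$, the function $\theta_j(g)=\relu(g-jP+1)-\relu(g-jP)$ is the indicator of $g\ge jP$. With $r_0=0$, we have
\[
k=\sum_{j=0}^{n-1}\theta_j(g),\qquad r_k=\sum_{j=0}^{n-1}(r_{j+1}-r_j)\,\theta_j(g).
\]
The first layer has $2n$ units for the $\theta_j$ and one unit that carries $S\ge0$. The second layer has two units, holding $k$ and $S+r_k$. These layers have $O(n)$ parameters. Since $S+r_k<(n^2+1)P\le P^2$, we can continue with the constant-width network of Theorem~\ref{thm:inverse}, carrying $k$ in one more unit per layer. We obtain the following.

\begin{theorem}\label{thm:det}
For every $n\ge2$ there is a ReLU network $\phi$ with $O(n^2)$ parameters such that the GNN with $\phi^{(k)}=\phi$ for all $k$ is an $(n,n,0)$-simulation. The labels are one-dimensional. All labels, parameters and intermediate values are integers of $O(n^2)$ bits.
\end{theorem}

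\section{Lower Bounds}\label{sec:lower}

Our lower bounds apply to every GNN of the form \eqref{eq:gnn}, with no limit on label dimension or precision. We describe the arguments here and give the proofs in Appendix~\ref{app:lower}.

\paragraph{Number of ReLU Units.}
Suppose that $\phi^{(k)}$ has $H$ units. Our first graph contains nodes $w_0,\dots,w_m$, with $m=\Omega(n)$, that look alike for $k-1$ iterations. In iteration $k$, node $w_i$ sees $i$ neighbors of one color and $m-i$ of another. The inputs to $\phi^{(k)}$ at these nodes are then equally spaced on a line. If $\phi^{(k)}$ is affine across one of $\Omega(n)$ disjoint blocks of four points, two nodes collide in iteration $k+1$. So $\phi^{(k)}$ must have $\Omega(n)$ affine pieces along the line. This gives $H=\Omega(\log n)$ and the depth-size tradeoff, even for weights chosen with knowledge of the graph.

To capture the dependence on $\delta$, we use $K=2^{\Omega(n^2)}$ gadgets whose top nodes first become distinguishable in iteration $k-1$. A node attached to gadgets $a$ and $b$ receives $\sigma_a+\sigma_b$ plus a constant, where $\sigma_a$ is the label of the top of gadget $a$. Color the pair $(a,b)$ by the set of units of $\phi^{(k)}$ that are active on this input. A random rectangle $\{a,a'\}\times\{b,b'\}$ is monochromatic with probability at least $2^{-3H}$, and a nondegenerate monochromatic rectangle causes a collision. Hence $\delta\ge2^{-3H}-2/K$.

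\paragraph{Message Size.}
If messages have $B$ bits, two random gadgets have equal top labels with probability at least $2^{-B}$. Hence $\delta\ge2^{-B}-1/K$. This is the usual argument for equality testing, on which the communication bounds of \cite{aamand,cui} also rest.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $0\le\delta<1$. Consider an $(n,T,\delta)$-simulation and an iteration $k$ with $4\le k\le\min\{T-1,n/16\}$.
\begin{enumerate}[label=(\alph*)]
\item The network $\phi^{(k)}$ has at least $c_0\Lambda(n,\delta)$ ReLU units.
\item If $\phi^{(k)}$ has depth at most $t$, it has at least $t\big((n/24)^{1/t}-1\big)$ ReLU units.
\item If the messages in iteration $k$ have $B$ bits, then $B\ge c_0\Lambda(n,\delta)$.
\end{enumerate}
\end{theorem}

A network has at least as many parameters as units. Using Theorem~\ref{thm:main} when $\log(n/\delta)\le n^2$ and Theorem~\ref{thm:det} otherwise, we arrive at the characterization stated in the introduction.

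\begin{corollary}\label{cor:tight}
Let $n\ge n_0$, $5\le T\le n$ and $0\le\delta<1$. Measure an $(n,T,\delta)$-simulation by the maximum, over its iterations, of the number of ReLU units, of the number of parameters, or of the message length. For each measure the optimum is $\Theta(\min\{\log(n/\delta),n^2\})$. One simulation with one-dimensional labels attains all three bounds.
\end{corollary}

\appendix

\section{Deferred Proofs of Section~\ref{sec:intro}}\label{app:intro}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Both claims follow by induction on $k$. The color $\chi_0$ is constant, so $\chi_1$ determines it. If $\chi_{k-1}(w)=\pi(\chi_k(w))$ for a map $\pi$ and all $w$, then applying $\pi$ to each element of the multiset $\chi_{k+1}(v)$ gives $\chi_k(v)$.

The label $h^{(0)}$ is constant. Suppose that $h^{(k-1)}$ is a function of $\chi_{k-1}$. Then the multiset $\chi_k(v)$ determines $S_v^{(k)}$. By the first claim it also determines $h_v^{(k-1)}$, and so it determines $h_v^{(k)}$.
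\end{proof}

\section{Deferred Proofs of Section~\ref{sec:first}}\label{app:compile}

Call $F:\Z^5\to\Z^5$ a \emph{$(p,q)$-map} if $\Z^5$ can be partitioned into at most $p$ sets, called cases, with two properties. First, each case is the solution set of at most $q$ inequalities $\lambda(z)\ge0$, where each $\lambda$ is affine with integer coefficients. Second, on the $j$th case $F$ equals an affine map $A_j$ with integer coefficients. The next lemma uses the familiar device of switching off a unit with a large negative weight.

\begin{lemma}\label{lem:gate}
On any finite set $D\subset\Z^5$, a $(p,q)$-map is computed exactly by a ReLU network with two hidden layers, of at most $pq+10$ and $10p$ units.
\end{lemma}

\begin{proof}
Let $M$ be the maximum of $\|A_j(z)\|_\infty$ over all $j$ and all $z\in D$. The first layer computes $\relu(z_i)$ and $\relu(-z_i)$ for the five coordinates, from which $z$ is recovered linearly. It also computes $\relu(-\lambda(z))$ for each inequality of each case. Let $U_j(z)$ be the sum of these last units over the inequalities of case $j$. Then $U_j(z)=0$ if $z$ lies in case $j$, and $U_j(z)\ge1$ otherwise, by integrality. Therefore, for $z\in D$ and each coordinate $i$,
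\[
F(z)_i=\sum_j\Big[\relu\big(A_j(z)_i-MU_j(z)\big)-\relu\big(-A_j(z)_i-MU_j(z)\big)\Big].
\]
Indeed, the bracket equals $A_j(z)_i$ for the case that contains $z$, and both of its terms vanish for every other case. The second layer consists of the units in this formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
The program of Section~\ref{sec:first} and Lemma~\ref{lem:program} use only that $P$ is an odd prime. Every instruction is a $(3,2)$-map. Instruction (i) has the cases $\{a\le Q-1\}$, $\{a\ge Q,\ e\le0\}$ and $\{a\ge Q,\ e\ge1\}$. Each other instruction has at most two cases, given by at most one inequality each.

A block of $g$ consecutive instructions is a $(3^g,2g)$-map. To see this, choose one case for each instruction. Under these choices, the state before each instruction is an integer affine function of the state $z$ at the start of the block. Substituting it into the inequalities of the chosen case gives at most $2g$ inequalities in $z$ overall. They hold exactly when the run from $z$ makes the chosen decisions, and on this set the block is affine.

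Split the program into at most $t$ blocks of at most $g=\lceil(11L+8)/t\rceil$ instructions. Apply Lemma~\ref{lem:gate} to each block, with $D$ the set of states that reach it from inputs $0\le y<P^2$. Concatenate the networks, merging each affine output layer into the next hidden layer. The initialization and the selection of register $d$ are affine as well. The result has depth at most $2t$ and width at most
\[
\max\{2g\,3^g+10,\ 10\cdot3^g\}\le30^g .
\]
It computes $\inv(y)$ by Lemma~\ref{lem:program}.

It remains to bound the numbers involved. Each affine map in an instruction has a linear part of $\ell_\infty$ operator norm at most $2$, and a constant term of magnitude at most $2^{5L+3}$. Each inequality compares one register with a constant of at most that magnitude. A composition of at most $11L+8$ such maps therefore has coefficients of magnitude $2^{O(L)}$. The same bound follows for the substituted inequalities, the reachable states and the constants $M$. As the width is also $2^{O(L)}$, all parameters and all computed values are integers of magnitude $2^{O(L)}$.
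\end{proof}

\section{Lower Bounds: Full Proofs}\label{app:lower}

Throughout this appendix, $n\ge384$ and $4\le k\le n/16$. We first describe a class of graphs through which information travels one layer per iteration. Both hard instances belong to this class.

\subsection{Layered Graphs}

\begin{definition}[Layered Graph]
A graph is \emph{layered} if its nodes are partitioned into a \emph{core} $V_{-1}$ and layers $V_0,\dots,V_{k-1}$ such that:
\begin{itemize}
\item every edge lies within the core or joins $V_{j-1}$ to $V_j$ for some $j\ge0$;
\item for each $j\ge0$, all nodes of $V_j$ have the same number of \emph{lower neighbors} (in $V_{j-1}$) and the same number of \emph{upper neighbors} (in $V_{j+1}$, where $V_k=\emptyset$);
\item every node of $V_{k-2}$ has exactly one upper neighbor.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:layers}
In a layered graph, the following hold for every $j\ge0$.
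\begin{enumerate}[label=(\alph*)]
\item For $i\le j+1$, the color $\chi_i$ is constant on $V_j$.
\item Two nodes of $V_j$ have the same color $\chi_{j+2}$ if and only if their lower neighbors have the same multiset of colors $\chi_{j+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (a) by induction on $i$. It holds for $i\le1$, because the nodes of a layer have equal degrees. Let $i\ge2$ and $j\ge i-1$. By induction, $\chi_{i-1}$ is constant on each of $V_{j-1}$, $V_j$ and $V_{j+1}$. For $v\in V_j$, the number of nodes of $\Nb(v)$ in each of these sets does not depend on $v$. So $\chi_i$ is constant on $V_j$.

For (b), part (a) shows that a node $v\in V_j$ and its upper neighbors contribute a fixed multiset to $\chi_{j+2}(v)$. The rest of $\chi_{j+2}(v)$ is the multiset of colors $\chi_{j+1}$ of its lower neighbors.
\end{proof}

\begin{lemma}\label{lem:collision}
Fix a layered graph and the parameters of a GNN. For $w\in V_{k-2}$, let $\xi_w$ be the sum of the labels $h^{(k-1)}$ over the lower neighbors of $w$. There is a ReLU network $\psi$, with the same hidden layer sizes as $\phi^{(k)}$, such that for all $u,u'\in V_{k-1}$,
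\[
\sum_{w\text{ adjacent to }u}\psi(\xi_w)=\sum_{w\text{ adjacent to }u'}\psi(\xi_w)
\quad\Longrightarrow\quad h_u^{(k+1)}=h_{u'}^{(k+1)}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:layers}(a) and Proposition~\ref{prop:basic}, the label $h^{(k-1)}$ equals a constant $\mu$ on $V_{k-2}$ and a constant $\nu$ on $V_{k-1}$. Put $\psi(\xi)=\phi^{(k)}(\xi+\mu+\nu,\mu)$. Then $h_w^{(k)}=\psi(\xi_w)$ for every $w\in V_{k-2}$. The same two statements give $h_u^{(k)}=h_{u'}^{(k)}$. Under the hypothesis we thus also have $S_u^{(k+1)}=S_{u'}^{(k+1)}$, so $\phi^{(k+1)}$ receives the same input at $u$ and at $u'$.
\end{proof}

\subsection{Lower Bound: Dependence on the Number of Nodes}

\begin{theorem}\label{thm:line}
There is a graph with at most $n$ nodes with the following property. Suppose that the labels $h^{(k+1)}$ of a GNN induce the same partition of this graph as $\chi_{k+1}$, and that $\phi^{(k)}$ has hidden layers of sizes $H_1,\dots,H_t$. Then $\prod_{i=1}^t(H_i+1)>n/24$.
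\end{theorem}

\begin{proof}
Let $s=\lfloor n/24\rfloor$ and $m=4s-1$. We build the graph from the bottom up.
\begin{itemize}
\item Take two paths $q_0,\dots,q_{k-4}$ and $q'_0,\dots,q'_{k-4}$, and let $V_j=\{q_j,q'_j\}$ for $0\le j\le k-4$.
\item The core has three nodes $o,o',o''$. Add the edges $oq_0$, $o'q'_0$ and $o'o''$.
\item The layer $V_{k-3}$ consists of nodes $p_1,\dots,p_m$ adjacent to $q_{k-4}$ and nodes $p'_1,\dots,p'_m$ adjacent to $q'_{k-4}$.
\item The layer $V_{k-2}$ consists of nodes $w_i$ and $\bar w_i$ for $0\le i\le m$. Join $w_i$ to $p_1,\dots,p_i$ and to $p'_{i+1},\dots,p'_m$. Join $\bar w_i$ to the other $m$ nodes of $V_{k-3}$.
\item For each $0\le j<s$, the layer $V_{k-1}$ has a node $u_j$ adjacent to $w_{4j}$ and $w_{4j+3}$, and a node $u'_j$ adjacent to $w_{4j+1}$ and $w_{4j+2}$. It has two further nodes joined in the same way to $\bar w_{4j},\dots,\bar w_{4j+3}$.
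\end{itemize}
Every node of $V_{k-3}$ has $m+1$ upper neighbors. Every node of $V_{k-2}$ has $m$ lower neighbors and one upper neighbor. So the graph is layered. It has $20s+2k-5\le n$ nodes.

The nodes $o$ and $o'$ have different degrees. We now apply Lemma~\ref{lem:layers}(b) layer by layer. First, $\chi_{j+2}(q_j)\ne\chi_{j+2}(q'_j)$ for $0\le j\le k-4$. Next, $\chi_{k-1}$ takes one value on all $p_i$ and a different value on all $p'_i$. Hence the colors $\chi_k(w_0),\dots,\chi_k(w_m)$ are distinct. Finally,
\begin{equation}\label{eq:distinct}
\chi_{k+1}(u_j)\ne\chi_{k+1}(u'_j)\qquad\text{for all }0\le j<s.
\end{equation}

By Proposition~\ref{prop:basic}, the label $h^{(k-1)}$ equals some $\sigma$ on all $p_i$ and some $\sigma'$ on all $p'_i$. Thus $\xi_{w_i}=i\sigma+(m-i)\sigma'$. With $\psi$ from Lemma~\ref{lem:collision}, define $f(\tau)=\psi(\tau\sigma+(m-\tau)\sigma')$ for real $\tau$.

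We count the affine pieces of $f$ in the standard way (see, e.g., \cite{telgarsky}). On an interval where the first $i-1$ layers are affine in $\tau$, each unit of layer $i$ adds at most one breakpoint. So $f$ has at most $R=\prod_i(H_i+1)$ pieces and at most $R-1$ breakpoints. If $R\le s$, one of the $s$ disjoint intervals $[4j,4j+3]$ contains no breakpoint, and then
\[
f(4j)+f(4j+3)=f(4j+1)+f(4j+2).
\]
Lemma~\ref{lem:collision} gives $h_{u_j}^{(k+1)}=h_{u'_j}^{(k+1)}$, which by \eqref{eq:distinct} contradicts the hypothesis. Hence $R\ge s+1>n/24$.
\end{proof}

\subsection{Lower Bound: Dependence on the Failure Probability}

\begin{theorem}\label{thm:rectangle}
Let $m=\lfloor n/96\rfloor$, and consider an $(n,T,\delta)$-simulation with $T\ge k+1$ and $\delta<1$. If $\phi^{(k)}$ has $H$ ReLU units, then
\[
\delta\ge2^{-3H}-2\cdot2^{-m^2/2}.
\]
If the messages in iteration $k$ have $B$ bits, then $\delta\ge2^{-B}-2^{-m^2/2}$ and $2^B\ge2m$.
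\end{theorem}

\begin{proof}
\emph{The gadgets.}
Let $\mathcal A$ be the collection of all sets $a=\{A_1,\dots,A_m\}$ of $m$ distinct $m$-element subsets of $\{1,\dots,2m\}$. Since $m\ge4$,
\[
K:=|\mathcal A|=\binom{\binom{2m}{m}}{m}\ge\Big(\frac{2^m}{m}\Big)^m\ge2^{m^2/2}.
\]
For $a\in\mathcal A$, the gadget $\Gamma_a$ has the following $6m+k-3$ nodes.
\begin{itemize}
\item Nodes $y_1,\dots,y_{2m}$ and $z_1,\dots,z_{2m}$, where $y_i$ is adjacent to $z_1,\dots,z_i$.
\item For each $1\le\ell\le m$, a node $x_\ell$ adjacent to the $y_i$ with $i\in A_\ell$, and a node $\bar x_\ell$ adjacent to the $y_i$ with $i\notin A_\ell$.
\item A path $q_1,\dots,q_{k-3}$, where $q_1$ is adjacent to $x_1,\dots,x_m$. We call $q_{k-3}$ the \emph{top}.
\end{itemize}
The degree of $y_i$ is $m+i$, whatever $a$ is.

\smallskip
\emph{The graphs.}
For $a,a',b,b'\in\mathcal A$, the graph $G(a,a',b,b')$ has four distinct nodes $w_{ab}$, $w_{a'b'}$, $w_{ab'}$ and $w_{a'b}$. Each is joined to the tops of its own copies of the two gadgets in its subscript. There are two more nodes: $u$, adjacent to $w_{ab}$ and $w_{a'b'}$, and $u'$, adjacent to $w_{ab'}$ and $w_{a'b}$. The graph has $8(6m+k-3)+6\le n$ nodes.

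Put the nodes $y_i$, $z_i$ and $\bar x_\ell$ in the core, the $x_\ell$ in $V_0$, each $q_j$ in $V_j$, the four $w$-nodes in $V_{k-2}$, and $u,u'$ in $V_{k-1}$. The disjoint union of all the graphs $G(a,a',b,b')$ is then layered. We apply Lemmas~\ref{lem:layers} and~\ref{lem:collision} to this union. Taking the union changes neither colors nor labels.

The color $\chi_1(y_i)$ determines $i$ and is determined by it. By Lemma~\ref{lem:layers}(b), the same relation holds between $\chi_2(x_\ell)$ and $A_\ell$, then between $\chi_3(q_1)$ and $a$, and so on up the path. So two tops have the same color $\chi_{k-1}$ exactly when they belong to copies of the same gadget. In turn, $\chi_k(w_{ab})$ determines and is determined by the multiset $\{\!\{a,b\}\!\}$. If $a\ne a'$ and $b\ne b'$, this multiset differs from both $\{\!\{a,b'\}\!\}$ and $\{\!\{a',b\}\!\}$. One more application of the lemma gives
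\begin{equation}\label{eq:rect}
\chi_{k+1}(u)\ne\chi_{k+1}(u')\qquad\text{whenever }a\ne a'\text{ and }b\ne b'.
\end{equation}

\smallskip
\emph{ReLU units.}
Fix the parameters of the GNN. By Proposition~\ref{prop:basic}, the top of every copy of $\Gamma_a$ has the same label $h^{(k-1)}$, which we call $\sigma_a$. Thus $\xi_{w_{ab}}=\sigma_a+\sigma_b$. Partition $\mathcal A^2$ according to the set of units of $\psi$ that have positive output on the input $\sigma_a+\sigma_b$. There are at most $2^H$ classes, and on the inputs from one class $\psi$ agrees with a single affine map. If all four pairs $(a,b)$, $(a',b')$, $(a,b')$, $(a',b)$ lie in one class, then
\[
\psi(\sigma_a+\sigma_b)+\psi(\sigma_{a'}+\sigma_{b'})
=\psi(\sigma_a+\sigma_{b'})+\psi(\sigma_{a'}+\sigma_b),
\]
and $h_u^{(k+1)}=h_{u'}^{(k+1)}$ by Lemma~\ref{lem:collision}.

Draw $a,a',b,b'$ independently and uniformly from $\mathcal A$. Consider a class with indicator function $I$ and density $\rho$. As in the usual count of $4$-cycles, two applications of the Cauchy-Schwarz inequality show that the class contains all four pairs with probability
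\[
\E_{b,b'}\Big[\big(\E_a[I(a,b)I(a,b')]\big)^2\Big]
\ge\Big(\E_a\big[(\E_b[I(a,b)])^2\big]\Big)^2\ge\rho^4 .
\]
The densities of the at most $2^H$ classes sum to $1$, so by convexity their fourth powers sum to at least $2^{-3H}$. The probability that $a=a'$ or $b=b'$ is at most $2/K$. By \eqref{eq:rect}, the GNN fails on $G(a,a',b,b')$ with probability at least $2^{-3H}-2/K$.

This holds for every outcome of the parameters. Averaging over them, we find a fixed graph $G(a,a',b,b')$ on which the random GNN fails with at least this probability. Hence $\delta\ge2^{-3H}-2/K$.

\smallskip
\emph{Message size.}
For fixed parameters, $\sigma_a$ takes at most $2^B$ values. So $\sigma_a=\sigma_b$ with probability at least $2^{-B}$ over $a$ and $b$. If also $a\ne b$, two tops with different colors $\chi_{k-1}$ have the same label, and the GNN fails. Averaging as before gives $\delta\ge2^{-B}-1/K$.

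Finally, $y_1,\dots,y_{2m}$ have distinct degrees, and hence distinct colors $\chi_{k-1}$. Since $\delta<1$, some outcome of the parameters gives them distinct labels $h^{(k-1)}$. So $2^B\ge2m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\phi^{(k)}$ have depth at most $t$ and $H=H_1+\dots+H_t$ units, with $H_i=0$ for absent layers. Since $\delta<1$, some outcome of the parameters succeeds on the graph of Theorem~\ref{thm:line}. Using $H_i+1\le2^{H_i}$ and the inequality of arithmetic and geometric means, we get
\[
\frac n{24}<\prod_{i=1}^t(H_i+1)\le\min\big\{2^H,\ (1+H/t)^t\big\}.
\]
This proves (b), and it shows that $H\ge\log(n/24)$.

Let $m=\lfloor n/96\rfloor$ and $\Lambda'=\min\{\log(1/\delta),m^2/2\}$, where $\log(1/0)=\infty$. Theorem~\ref{thm:rectangle} gives $2^{-3H}\le3\cdot2^{-\Lambda'}$ and $2^{-B}\le2\cdot2^{-\Lambda'}$. Therefore
\[
H\ge\max\Big\{\log\frac n{24},\ \frac{\Lambda'-2}{3}\Big\},\qquad
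B\ge\max\{\log(2m),\ \Lambda'-1\}.
\]
Since $\Lambda(n,\delta)\le\log n+\min\{\log(1/\delta),n^2\}=O(\log n+\Lambda')$, parts (a) and (c) follow.
\end{proof}

\end{document}
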